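\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Tight Limits on the Robustness of Hottopixx \\ with Post-Processing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hottopixx is a linear program that assigns weights to the columns of a noisy separable matrix in order to find its $r$ basis columns. Gillis (2013) showed that clustering these weights gives error $\mathcal{O}(r\epsilon/\kappa)$ when the noise level $\epsilon$ is $\mathcal{O}(\kappa\omega/r)$, where $\kappa$ is the conditioning of the basis and $\omega$ its separation. His analysis leaves a gap of a factor $r$ in the error and of a factor $\omega$ in the noise. We prove that either gap can be closed, but that no post-processing based on the weights and the pairwise $\ell_1$ distances can close both. The best possible error jumps from $\Theta(\epsilon/\kappa)$ to $\Theta(\min(1,r\epsilon/\kappa))$ at noise of order $\min(\kappa/r,\,\kappa^2+\kappa\omega/r)$. The lower bound holds for every objective vector, and it refutes a conjecture of Gillis and Luce. We also show that, without post-processing, Hottopixx fails at arbitrarily small noise levels, and we prove the conjectured noise threshold for data without near duplicates.
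\end{abstract}

\textbf{Keywords.} Nonnegative matrix factorization, separability, Hottopixx, post-processing, lower bounds.

\section{Introduction}

A nonnegative matrix $M$ is $r$-separable if $M=WH$, where $H\geq 0$ and $W$ consists of $r$ columns of $M$. This is the anchor-word assumption of topic modeling and the pure-pixel assumption of hyperspectral imaging. It makes nonnegative matrix factorization (NMF) solvable in polynomial time, even in the presence of noise~\cite{AGKM}.

Hottopixx~\cite{BRRT} looks for $W$ by solving a linear program (LP) that gives a weight to each column. Columns that are close to the same column of $W$ may share their weight, so Gillis~\cite{G13} added a clustering step. Later refinements of the method~\cite{GL,Miz} also include such a step. In this paper, we determine how much can be gained by designing it better.

\subsection{Three Linear Programs for Separable NMF}

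Let $\mathcal{C}(r,\kappa,\omega,\epsilon)$ be the class of matrices $\tilde M=M+N\in\mathbb{R}^{m\times n}$, with $M=WH$, such that the following hold.
\begin{itemize}
\item $W\in\mathbb{R}^{m\times r}_+$ and $H\in\mathbb{R}^{r\times n}_+$ have columns summing to one, and $H(:,j_k)=e_k$ for some indices $j_1,\dots,j_r$, called the \emph{anchors}.
\item Each column of $W$ is at $\ell_1$ distance at least $\kappa$ from the cone generated by the others (that is, $W$ is $\kappa$-robustly conical), and at least $\omega$ from each of them.
\item $\|N\|_1=\max_j\|N(:,j)\|_1\leq\epsilon$.
\end{itemize}
Throughout, $r\geq2$, $0<\kappa\leq 1$ and $\epsilon>0$. The \emph{error} of a list $\mathcal K$ of $r$ indices is the minimum of $\|W-\tilde M(:,\mathcal K)\|_1$ over the orderings of $\mathcal K$.

We say that $X\in\mathbb{R}^{n\times n}$ is \emph{$\tau$-feasible} if
\[
\|\tilde M-\tilde MX\|_1\leq\tau \quad\text{and}\quad 0\leq X(i,j)\leq X(i,i)\leq1 \ \text{ for all } i,j.
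\]
The entries of $x=\diag(X)$ are the \emph{weights}, and we also call such a vector $x$ $\tau$-feasible. We study the models
\begin{align}
&\min_X\ p^T\diag(X) &&\text{such that $X$ is $2\epsilon$-feasible and } \tr(X)=r, \tag{LP1}\label{lp1}\\
&\min_X\ \tr(X) &&\text{such that $X$ is $2\epsilon$-feasible}, \tag{LP2}\label{lp2}\\
&\min_{X,\tau}\ \tau &&\text{such that $X$ is $\tau$-feasible and } \tr(X)=r. \tag{LP3}\label{lp3}
\end{align}
The first is Hottopixx, for which a vector $p\in\mathbb{R}^n$ with distinct entries is fixed for each $n$. The second is due to Gillis and Luce~\cite{GL}, and the third to Mizutani~\cite{Miz}. The matrix whose rows $j_1,\dots,j_r$ form $H$, and whose other rows are zero, is $2\epsilon$-feasible with trace $r$. Hence every optimal solution of these models is $2\epsilon$-feasible with trace at most $r$.

\subsection{Post-Processing Rules and Known Bounds}

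Let $D(i,j)=\|\tilde M(:,i)-\tilde M(:,j)\|_1$. A \emph{post-processing rule} is any map from $(x,D)$ to a list of $r$ indices. It may depend on $r,\kappa,\omega,\epsilon$ and $p$, and its running time is unrestricted. Selecting the $r$ largest weights is such a rule, and so are the clustering procedures of \cite{G13,GL,Miz}. For a given model, we denote by $\delta^*=\delta^*(r,\kappa,\omega,\epsilon)$ the infimum, over all rules, of the worst error over all matrices in $\mathcal C(r,\kappa,\omega,\epsilon)$ and all optimal solutions.

Gillis~\cite[Th.~3.5]{G13} proved for \eqref{lp1} that
\begin{equation}\label{known}
\epsilon<\frac{\omega\kappa}{99(r+1)} \quad\Rightarrow\quad \delta^*\leq49(r+1)\frac{\epsilon}{\kappa}+2\epsilon .
\end{equation}
His necessary conditions are of order $\kappa/r$ for the noise and $\epsilon/\kappa$ for the error. He asked whether \eqref{known} is tight, and whether some positive noise level makes Hottopixx robust without clustering. Gillis and Luce~\cite{GL} obtained \eqref{known} for \eqref{lp2}, and conjectured that the dependence on $r$ can be removed for that model. Mizutani~\cite{Miz} obtained bounds of the same order for \eqref{lp3}, and also left their tightness open. To our knowledge, these are the best bounds available for the three models when near duplicates are allowed. The convex model of~\cite{PLNG} is analyzed under a margin assumption, and the tightness results of~\cite{BG} concern the successive projection algorithm.

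\subsection{Contribution and Outline of the Paper}

Our main result determines $\delta^*$ on both sides of the threshold
\[
\epsilon^*=\min\Big\{\frac{\kappa}{r},\ \max\Big(\kappa^2,\frac{\kappa\omega}{r}\Big)\Big\}.
\]

\begin{theorem}\label{main}
Let $r\geq3$, $0<\kappa,\omega\leq\frac12$ and $\epsilon\leq\frac{\kappa}{128}$. For \eqref{lp1} with any choice of $p$, and for \eqref{lp3},
\[
\delta^*=\begin{cases}
\Theta(\epsilon/\kappa) & \text{if } \epsilon\leq\epsilon^*/600,\\[2pt]
\Theta\big(\min(1,r\epsilon/\kappa)\big) & \text{if } \epsilon\geq1200\,\epsilon^*,
\end{cases}
\]
with absolute implied constants. The same holds for \eqref{lp2} if, in the second case, $\kappa\leq\frac1r$ and $\omega\leq\frac1{40}$.
\end{theorem}

Thus one can remove the factor $r$ from the error in \eqref{known}, or the factor $\omega$ from the noise condition, but not both.

In Section~\ref{s2}, we estimate the weights of a feasible solution. This gives the noise threshold conjectured in~\cite{G13} for data without near duplicates (Theorem~\ref{margin}).

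In Section~\ref{s3}, we prove the lower bounds.
\begin{itemize}
\item For \eqref{lp1} and \eqref{lp3}, noise of order $\kappa/r$ defeats every rule, even one that reads all of $X$ (Theorem~\ref{spare}).
\item Selecting the $r$ largest weights can give error $\frac12$ at arbitrarily small noise, with $r$, $\kappa$ and $\omega$ fixed (Theorem~\ref{plain}).
\item Noise of order $\max(\kappa^2,\kappa\omega/r)$ can force all three models to create a spurious cluster that no rule can distinguish from a true one (Theorem~\ref{ghost}). This is the main construction, and it refutes the conjecture of~\cite{GL}.
\end{itemize}

In Section~\ref{s4}, we prove matching upper bounds. We also show that the off-diagonal entries of $X$ contain the information that the weights lack: with them, the error is $\mathcal O(\epsilon/\kappa)$ for all $\epsilon\leq\kappa/(600r)$.

\subsection{Notation}

The vector of all ones is $e$, and $e_i$ is the $i$th unit vector. The weight of an index set $S$ is $x[S]=\sum_{i\in S}x(i)$. The block diagonal matrix with blocks $A$ and $B$ is $A\oplus B$. Distances between columns are always measured in the $\ell_1$ norm.

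\section{The Noise Threshold without Near Duplicates}\label{s2}

Let $\tilde M\in\mathcal C(r,\kappa,\omega,\epsilon)$. By LP duality, for each $k$ there is a vector $f_k$ with $\|f_k\|_\infty\leq1/\kappa$, $f_k^TW(:,k)=1$, and $f_k^TW(:,l)\leq0$ for $l\neq k$. We define
\[
\eta=\frac{5\epsilon}{\kappa},\qquad \phi_k(j)=f_k^TM(:,j),\qquad \Omega_k(s)=\{j \mid \phi_k(j)>1-s\}.
\]
Note that $\phi_k(j)\leq H(k,j)\leq1$ and $\phi_k(j_k)=1$. The next lemma refines the weight estimates of~\cite{G13}.

\begin{lemma}\label{weights}
Let $\epsilon\leq\frac15$, $0<s\leq1$, and let $X$ be $2\epsilon$-feasible.
\begin{itemize}
\item[(a)] For all $j$ and $k$, we have $\|X(:,j)\|_1\leq1+\eta$ and
\[
\sum_{i\in\Omega_k(s)}X(i,j)\geq1-\frac{1-\phi_k(j)+2\eta}{s}.
\]
In particular, $x[\Omega_k(s)]\geq1-2\eta/s$.
\item[(b)] If $i\in\Omega_k(s)$, then $D(i,j_k)\leq2s+2\epsilon$. If $s\leq\frac12$, the sets $\Omega_k(s)$ are disjoint, and indices $i,j$ in two different sets satisfy
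\[
D(i,j)\geq\max\big(\omega-4s,\,(1-2s)\kappa\big)-2\epsilon .
\]
\end{itemize}
\end{lemma}
\begin{proof}
Let $d=\|M(:,j)-MX(:,j)\|_1$. Summing entries gives $\|X(:,j)\|_1\leq1+d$. Feasibility then gives $d\leq2\epsilon+\epsilon+\epsilon(1+d)$, so $d\leq5\epsilon\leq\eta$. Applying $f_k$, we obtain $\sum_i\phi_k(i)X(i,j)\geq\phi_k(j)-\eta$. The indicator of $\Omega_k(s)$ is at least $(\phi_k-1+s)/s$, so the sum in (a) is at least $(\phi_k(j)-\eta-(1-s)(1+\eta))/s$. This implies the stated bound. The last claim of (a) follows by taking $j=j_k$ and using $X(i,j)\leq x(i)$.

If $i\in\Omega_k(s)$, then $H(k,i)>1-s$. Hence $\|M(:,i)-W(:,k)\|_1\leq2s$, and $\phi_l(i)<s$ for $l\neq k$. Together with $\|f_l\|_\infty\leq1/\kappa$, this proves (b).
\end{proof}

Suppose that $H(k,j)\leq\beta<1$ whenever $j$ is not an anchor. For the $r$ largest weights of \eqref{lp1} to be those of the anchors, Gillis~\cite[Sec.~2]{G13} showed that $\epsilon\leq\frac{\kappa(1-\beta)}{9(r+1)}$ is sufficient and that $\epsilon<\frac{\kappa(1-\beta)}{(r-1)(1-\beta)+1}$ is necessary for $r\geq3$. He conjectured that the second bound has the right order. Applying Lemma~\ref{weights} at two scales confirms this.

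\begin{theorem}\label{margin}
Let $X$ be $2\epsilon$-feasible with $\tr(X)\leq r$. If
\[
\epsilon<\frac1{20}\cdot\frac{\kappa(1-\beta)}{(r-1)(1-\beta)+1},
\]
then every anchor has a larger weight than every index that is not an anchor.
\end{theorem}
\begin{proof}
Since $\Omega_k(1-\beta)=\{j_k\}$, every anchor has weight at least $1-\frac{2\eta}{1-\beta}$. Let $j$ not be an anchor, and choose $k$ so that $j\notin\Omega_l(\frac12)$ for all $l\neq k$. These $r-1$ sets are disjoint, do not contain $j_k$, and have weight at least $1-4\eta$ each. Therefore
\[
x(j)\leq r-(r-1)(1-4\eta)-x(j_k)\leq4(r-1)\eta+\frac{2\eta}{1-\beta}<1-\frac{2\eta}{1-\beta}. \qedhere
\]
\end{proof}

\section{Lower Bounds in the Presence of Near Duplicates}\label{s3}

In this section,
\[
\tau=2\epsilon \ \text{ for \eqref{lp1} and \eqref{lp2}}, \qquad \tau=\epsilon/2 \ \text{ for \eqref{lp3}}.
\]

\subsection{Preliminary Necessary Conditions}

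We first record that no algorithm has error below the order $\epsilon/\kappa$. The example is a variant of the flat triangle of~\cite[Sec.~3.1]{G13} in which $r$ is known.

\begin{lemma}\label{floor}
Let $r\geq3$, $\kappa,\omega\leq\frac12$ and $\epsilon\leq\kappa$. Every algorithm has error at least $\epsilon/(8\kappa)$ on some matrix of $\mathcal C(r,\kappa,\omega,\epsilon)$.
\end{lemma}
\begin{proof}
Let $s=\frac{\epsilon}{16\kappa}$, $w^\pm=(\frac{1-\kappa}2\pm s,\frac{1-\kappa}2\mp s,\kappa)^T$ and $\tilde M=[e_1,e_2,w^+,w^-]\oplus I_{r-3}$. The columns of $[e_1,e_2,w^+]$ are at least $\frac34$ apart, and the vectors $(\frac35,-1,-1)$, $(-1,\frac35,-1)$ and $(0,0,1)$ certify that this matrix is $\kappa$-robustly conical. With $\sigma=2s/w^+(1)\leq8s$, the distance from $w^-$ to $(1-\sigma)w^++\sigma e_2$ is $2\sigma\kappa\leq\epsilon$. Hence $\tilde M$ is in the class with $w^+$ as a column of $W$, and by symmetry also with $w^-$. The $r+1$ columns of $\tilde M$ are at least $4s$ apart, so $r$ vectors cannot approximate all of them with error less than $2s$.
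\end{proof}

The other bounds on $\delta^*$ come from pairs of inputs that a rule cannot tell apart.

\begin{lemma}\label{twins}
Suppose that two matrices of $\mathcal C(r,\kappa,\omega,\epsilon)$ have the same distance matrix $D$ and admit optimal solutions with the same weights. If their anchor sets together contain $r+1$ indices at pairwise distance at least $d$, then $\delta^*\geq d/2-\epsilon$. If they have a common optimal solution $X$, this bound also holds for rules that read $(X,D)$.
\end{lemma}
\begin{proof}
A rule returns the same $r$ indices on both inputs. If both errors were less than $d/2-\epsilon$, each of the $r+1$ indices would be at distance less than $d/2$ from a returned index. Two of them would share that index, contradicting the triangle inequality.
\end{proof}

We will use three facts about $\tau$-feasible weights $x$.
\begin{itemize}
\item[(F1)] A \emph{test function} is a linear function $f$ on the column space of $\tilde M$ with $|f(z)|\leq\|z\|_1$. For any test function and any $j$,
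\[
\textstyle\sum_i\max\big(f(\tilde M(:,i)),0\big)\,x(i)\ \geq\ f(\tilde M(:,j))-\tau .
\]
\item[(F2)] If $x\leq x'\leq e$, then $x'$ is $\tau$-feasible. Indeed, one can replace each $X(:,j)$ by a convex combination of $X(:,j)$ and $e_j$.
\item[(F3)] The vector $(x,y)$ is $\tau$-feasible for $A\oplus B$ if and only if $x$ is for $A$ and $y$ is for $B$. Indeed, setting the off-diagonal blocks of $X$ to zero cannot increase the residual.
\end{itemize}

To handle all objectives at once, we give each column of a matrix $A$ a \emph{level} in $\{1,2,3\}$. A cost vector $c$ is \emph{ordered} if $c(i)\leq c(j)$ whenever $i$ has a lower level than $j$. We say that $A$ \emph{forces} $x^*$ if, for every positive ordered $c$, the vector $x^*$ is the unique minimizer of $c^Tx$ over the $\tau$-feasible weights of $A$.

\begin{lemma}\label{pad}
Let $A\in\mathcal C(r_0,\kappa,\omega,\epsilon)$ force $x^*$, where $e^Tx^*\leq r_0<r$. For each model, there is $\nu\in[0,\epsilon]$ such that, for
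\[
\tilde M=A\oplus B\in\mathcal C(r,\kappa,\omega,\epsilon),\qquad B=\begin{pmatrix}I_{r-r_0}&e_1e^T\\0&\nu I_{2r}\end{pmatrix},
\]
every optimal solution has weights $x^*$ on $A$. Here, for \eqref{lp1}, the columns are arranged so that $B$ receives the smallest entries of $p$ and $p$ is ordered on $A$. The set of optimal weight vectors is unchanged by any permutation of the columns of $A$ that preserves the levels and $x^*$.
\end{lemma}
\begin{proof}
For \eqref{lp2}, take $\nu=0$ and use (F3).

For \eqref{lp1}, take $\nu=0$. Let $p_A$ be the part of $p$ on $A$, and $p_0$ the largest entry of $p$ on $B$. If $(x,y)$ is feasible and $x\neq x^*$, then $d=e^T(x-x^*)>0$ and $(p_A-p_0e)^T(x-x^*)>0$. Replace $x$ by $x^*$ and add a total of $d$ to $y$. This is possible by (F2), because $B$ has more than $r$ columns. The objective changes by at most $p_0d-p_A^T(x-x^*)<0$.

For \eqref{lp3}, let $T(\nu)$ be the least trace of a $\tau$-feasible matrix. A change of $\nu$ by $d$ changes the residual by at most $(n+1)|d|$, which is compensated by mixing $X$ with a fraction $(n+1)|d|/\tau$ of $I_n$. Hence $T$ is continuous. We have $T(0)\leq r$. For $\nu=\epsilon=2\tau$, applying (F1) to the last $2r$ rows shows that each of the last $2r$ weights is at least $\frac12$, so $T(\epsilon)\geq r$. Choose $\nu$ with $T(\nu)=r$. A feasible solution of \eqref{lp3} with residual less than $\tau$ could be scaled down slightly and remain $\tau$-feasible, contradicting $T(\nu)=r$. The optimal solutions are therefore the $\tau$-feasible matrices of least trace, and (F3) applies.

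The same arguments apply after the permutation, and the remaining problem on $B$ is the same.
\end{proof}

It was observed in \cite{G13} and \cite[Ex.~1]{GL} that the constraint $\tr(X)=r$ leaves spare weight, which may go to a wrong column. We combine this with a wrong column whose distances imitate those of an anchor.

\begin{theorem}\label{spare}
Let $32\kappa/r\leq\epsilon\leq\kappa/4$ and $\omega\leq1$. For \eqref{lp1} with any $p$, and for \eqref{lp3}, every rule that reads $(X,D)$ has worst-case error at least $\frac12$.
\end{theorem}
\begin{proof}
Consider
\[
a_1=\tfrac12(1,1,0,0)^T,\quad a_2=\tfrac12(0,0,1,1)^T,\quad v=\tfrac12(1,0,1,0)^T,\quad u=\tfrac12(a_1+a_2).
\]
The matrix $[a_1,a_2,v]$ is $1$-robustly conical. The points $u$ and $v$ are at distance one from $a_1$, from $a_2$ and from each other. Replace each of the four points by four copies with noise $\pm\epsilon e_i$ and $\pm\epsilon e_{i'}$, using two new rows $i,i'$ for each point. Call the resulting 16-column matrix $A_0$. Exchanging the copies of $u$ with those of $v$ preserves its distances and its column norms.

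Let $A_1=[e_1,e_2,(\frac{1-\kappa}2,\frac{1-\kappa}2,\kappa)^T]$. Its feasible weights are at least $(1-\tau,1-\tau,1-\tau/\kappa)$, by (F1) with $\pm(1,-1,0)$ and $(0,0,1)$. These weights are feasible: the third column uses each of the first two with coefficient $\tau(1-\kappa)/(2\kappa)$. Let $A$ be the direct sum of $A_0$ and $q=\lfloor(r-4)/3\rfloor$ copies of $A_1$, so that $r_0=3+3q<r$. The hypothesis implies $r\geq128$ and $q\epsilon/\kappa\geq10$.

For \eqref{lp1}, take $\tilde M=A\oplus I_{r-r_0}$ and give $A_0$ the 16 smallest entries of $p$. The other columns have an entrywise least feasible weight vector, of sum at most $r-23$. If a column of $A_0$ had weight less than one, (F2) would allow us to move weight to it from outside $A_0$ and decrease the objective. So there is a block diagonal optimal solution equal to $I_{16}$ on $A_0$.

For \eqref{lp3}, the noise rows and (F1) force each weight in $A_0$ to be at least $\frac12$. This is attained by reconstructing each copy from itself, with coefficient $\frac12$, and from the two copies of the same point that use the other noise row, with coefficients $\frac14$. Thus $A$ has an entrywise least feasible weight vector, of sum at most $8+3q-5=r_0$, and Lemma~\ref{pad} provides $\tilde M$.

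In both cases, the same $X$ remains optimal after the copies of $u$ and $v$ are exchanged. Lemma~\ref{twins} applies with $d=1+2\epsilon$.
\end{proof}

\subsection{Prescribing the Weights inside a Cluster}

Well below the noise level $\kappa/r$, there is little spare weight, and a spurious cluster has to be assembled from small pieces of many true ones. We work in a space with \emph{horizontal} coordinates $a\in\mathbb R^d$ and \emph{vertical} coordinates $b\in\mathbb R^{d'}$. It is embedded in $\ell_1$ so that small displacements matter to the LP but have no effect on large distances.

Let $L$ be the least power of two exceeding $d+d'$. Let $U\in\{\pm1\}^{L\times d}$ and $V\in\{\pm1\}^{L\times d'}$ consist of $d+d'$ distinct nonconstant columns of the Sylvester--Hadamard matrix of order $L$. Define the linear map
\[
\Phi(s,a,b)=\Big(\frac s8,\ \ \frac{\frac74se+Ua}{4L},\ \ \frac{\frac74se+Ua+4Vb}{4L}\Big)\in\mathbb R^{2L+1}.
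\]
We identify a point $(a,b)$ with the column $\Phi(1,a,b)$. This column sums to one, and it is nonnegative if $\|a\|_1+4\|b\|_1\leq\frac74$.

\begin{lemma}\label{embed}
We have $\|\Phi(s,a,b)\|_1\geq\frac18|s|+\frac14\|a\|_\infty+\max(\frac14\|a\|_\infty,\|b\|_\infty)$. Moreover,
\begin{align}
\|\Phi(0,a,b)\|_1&=\tfrac12\|a\|_\infty &&\text{if } \|a\|_1+4\|b\|_1\leq2\|a\|_\infty, \label{dom}\\
\|\Phi(0,0,b)\|_1&=\|b\|_\infty &&\text{if } \|b\|_1\leq2\|b\|_\infty. \label{vert}
\end{align}
\end{lemma}
\begin{proof}
Let $y=\sum_ic_iy_i$, where the $y_i\in\{\pm1\}^L$ are orthogonal. Then $\|y\|_1\geq|y_i^Ty|=L|c_i|$. Equality holds if $|c_i|\geq\sum_{l\neq i}|c_l|$, since no entry of $y$ then has the sign opposite to that of $c_iy_i$. Apply this to the last two blocks of $\Phi$.
\end{proof}

We use two gadgets. Each one has coordinate directions of its own, and all points outside it have zero coordinates in these directions.

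\paragraph{The pyramid.} This gadget spreads the weight of an anchor evenly over $q$ near duplicates, as the example of~\cite[Sec.~3.3]{G13} does for one particular objective. Let
\begin{equation}\label{pyr}
q\geq3,\qquad 8q\tau\leq\gamma\leq\tfrac13,
\end{equation}
and define
\[
\theta=\frac{1-\gamma}{q+\gamma(q-2)},\quad \lambda=\frac{\tau}{2\gamma(1-\theta)},\quad h_0=\lambda\Big(1+\frac{2\gamma\theta}{1-\gamma}\Big),\quad h_1=\lambda(1+\gamma).
\]
The horizontal directions are $\psi_0,\dots,\psi_q$ and $\chi_1^\pm,\dots,\chi_q^\pm$, and the vertical direction is $\xi$. The center $o$ is a multiple of $\psi_0$ with coefficient in $[0,\frac18]$. Put $y_k^\pm=o\pm\frac12\psi_k$ for $1\leq k\leq q$. The columns of the gadget are
\begin{itemize}
\item the $4q$ \emph{base points} $y_k^+\pm\chi_k^+$ and $y_k^-\pm\chi_k^-$,
\item the \emph{apex} $v_0=o+h_0\xi$,
\item the near duplicates $v_k=o+\frac\gamma2\psi_k+h_1\xi$, for $1\leq k\leq q$.
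\end{itemize}
The points $o$ and $y_k^\pm$ are not columns, but they are averages of base points.

\paragraph{The triangle.} This gadget moves a weight $\theta$ far from its anchor. With $q$ and $\theta$ as above and $g=\tau/\kappa$, assume that
\begin{equation}\label{tri}
q\geq32,\qquad 8\kappa\leq g\leq\frac1{2q},
\end{equation}
and define
\[
\begin{aligned}
t&=\frac{qg}8, &\quad \mu&=\kappa-\tau, &\quad h&=\mu(1+t),\\
t'&=t+\frac g3, & \mu'&=\kappa-\frac{\tau}{1-\theta}, & h'&=\mu'(1+t').
\end{aligned}
\]
There is one horizontal direction $\chi$ and one vertical direction $\xi$. The columns are the base points $z^\pm=\pm\chi$, the apex $w=t\chi+h\xi$, and
\[
w'=t'\chi+h'\xi,\qquad u=\kappa\xi .
\]
The point $w'$ is slightly higher than $w$, so the LP saves weight by using it in place of $w$. As a result, $u$ can no longer be reconstructed within the tolerance unless it receives some weight itself.

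\begin{lemma}\label{force}
Let $A$ consist of one pyramid, any number of triangles and, if there is a triangle, the origin $u_0$.
\begin{itemize}
\item[(a)] $A$ is a noisy separable matrix with noise at most $\tau/2$, whose $r_0$ anchors are the base points and the apexes. The columns of $W$ are vertical translates of these points. The conditioning of $W$ is at least the minimum of $\frac38$ and the heights of the apexes.
\item[(b)] With the levels below, $A$ forces the weights $x^*$ below, and $e^Tx^*\leq r_0$.
\end{itemize}
\[
\begin{array}{c|ccccc}
\text{column}& z^+ & \text{other base points} & w' & u,v_1,\dots,v_q & w,u_0,v_0\\ \hline
\text{level}&1&1&1&2&3\\[2pt]
x^*&1-\frac{2\tau}{1-t'}&1-2\tau&1-\frac{\tau+\kappa\theta}{h'}&\theta&0
\end{array}
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Two pyramids already show that clustering is needed at every positive noise level.

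\begin{theorem}\label{plain}
Let $r\geq31$ and $0<\epsilon\leq\frac1{400}$. For each of the three models, and any $p$, there is a matrix in $\mathcal C(r,\frac1{64},\frac12,\epsilon)$ on which selecting the $r$ largest weights of any optimal solution gives error at least $\frac12$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{pad} to the direct sum of two pyramids with $\gamma=32\tau$ and $o=0$, one with $q=3$ and one with $q=4$. Here $r_0=30$ and $h_0\geq\lambda\geq\frac1{64}$. Since $\gamma<\frac15$, we have $\theta>\frac14$ in the first pyramid and $\theta<\frac14$ in the second.

At least $r$ columns have weight above $\frac14$: the 28 base points, the three near duplicates of the first pyramid, and the $r-31$ unit vectors of $B$ that have no copies. So neither the second apex nor any of its near duplicates is selected. By Lemma~\ref{embed}, all other columns are at distance at least $\frac12$ from the corresponding column of $W$.
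\end{proof}

\subsection{A Spurious Cluster that Cannot Be Detected}

The bases of all triangles cross at the origin. With $q$ triangles, the points $u$ therefore form a cluster of weight $q\theta\approx1$ that contains no anchor. We place next to it a true cluster with exactly the same weights and distances.

\begin{theorem}\label{ghost}
Let $r\geq226$, $16\kappa^2\leq\epsilon\leq\kappa/128$, and $\Gamma=\min(r\epsilon/\kappa,7)$. If $\omega\leq\Gamma/256$, then, for each of the three models and any $p$,
\[
\delta^*\geq\Gamma/1200 .
\]
The bound is witnessed by two matrices with $\mathcal O(r)$ rows and columns.
\end{theorem}
\begin{proof}
We have $8\kappa\leq\frac{\epsilon}{2\kappa}\leq g\leq\frac1{64}$. Choose
\[
q=\min\Big(\Big\lfloor\frac{r-2}7\Big\rfloor,\Big\lfloor\frac1{2g}\Big\rfloor\Big),\qquad \gamma=4\kappa,\qquad o=\frac t2\psi_0 .
\]
Then \eqref{pyr} and \eqref{tri} hold, $4g\leq t\leq\frac1{16}$, and
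\[
t\geq\frac18\min\Big(\frac{rg}8,\frac12-g\Big)\geq\frac{\Gamma}{128}.
\]
Let $A$ consist of this pyramid, $q$ triangles and $u_0$, so that $r_0=7q+1<r$. The apexes have heights $h_0\geq\lambda\geq g/8\geq\kappa$ and $h\geq\kappa(1-g)(1+4g)>\kappa$. Any two anchors differ by at least $t$ in some horizontal coordinate, so the columns of $W$ are at least $t/2\geq\omega$ apart. Hence $A\in\mathcal C(r_0,\kappa,\omega,\epsilon)$, and Lemma~\ref{pad} provides $\tilde M=A\oplus B$.

Let $u_1,\dots,u_q$ be the points $u$ of the triangles. Let $\tilde M'$ be obtained from $\tilde M$ by exchanging the columns $u_k$ and $v_k$ for $0\leq k\leq q$. This preserves the levels and $x^*$, so $\tilde M$ and $\tilde M'$ have the same optimal weight vectors.

We now show that they have the same distance matrix. All heights in $A$ are at most $g/7$, because $h,h'\leq1.07\kappa$, $\kappa\leq g/8$, and $h_0\leq h_1=\frac{g(1+\gamma)}{8(1-\theta)}$ with $\gamma\leq\frac1{128}$ and $\theta\leq\frac1{32}$. In the difference of two points, the heights and one displacement $\frac\gamma2\psi_k$ therefore contribute at most $\frac87g+2\kappa<2g\leq t/2$ to $\|a\|_1+4\|b\|_1$. There are four cases.
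\begin{itemize}
\item \emph{Inside a cluster.} Any two of $u_0,\dots,u_q$ are at distance $\kappa$, by \eqref{vert}. Any two of $v_0,\dots,v_q$ are at distance $\gamma/4=\kappa$, by \eqref{dom}. For pairs that include $v_0$, this uses $4(h_1-h_0)\leq4\gamma\lambda\leq\gamma/2$.
\item \emph{Between the clusters.} The distance from $u_k$ to $v_l$ is $t/4$ for all $k,l$, by \eqref{dom} with the dominant direction $\psi_0$.
\item \emph{From another column of $A$.} Such a column has a coordinate of absolute value $t$, $t'$ or $1$ in a direction $\chi$ or $\chi_k^\pm$, where both clusters vanish. In its difference with a cluster point, all other coordinates contribute at most $t$, or at most $\frac12+t\leq1$ for a base point of the pyramid. By \eqref{dom}, it is at the same distance from all $2q+2$ cluster points.
\item \emph{From a column of $B$.} Its distance to every cluster point is its norm plus one.
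\end{itemize}
Thus the exchange preserves $D$.

The anchor sets of $\tilde M$ and $\tilde M'$ together consist of the anchors of $\tilde M$ and the index of $u_0$. These $r+1$ indices are at pairwise distance at least $t/4$. Since $\epsilon\leq2g\kappa\leq g^2/4\leq t/1024$, Lemma~\ref{twins} gives $\delta^*\geq t/8-\epsilon\geq t/9\geq\Gamma/1200$.
\end{proof}

\begin{remark}[The Conjecture of Gillis and Luce]
Take $\kappa=\frac1{16r}$, $\epsilon=\frac{\kappa}{r}$ and $\omega=\frac1{256}$. Then $\epsilon/(\kappa\omega)\to0$ as $r\to\infty$, while $\delta^*\geq\frac1{1200}$. So no version of \eqref{known} without $r$ holds for \eqref{lp2}, whichever post-processing rule is used.
\end{remark}

\begin{remark}[Ties and Randomization]
The optimal weights on $A$ are unique, so the spurious cluster does not depend on how a solver breaks ties. A randomized rule makes the stated error with probability at least $\frac12$ on one of the two inputs. For \eqref{lp1}, the order of the columns depends on $p$, so the theorem does not cover a vector $p$ drawn at random after the data are fixed.
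\end{remark}

\section{Matching Sufficient Conditions}\label{s4}

In this section, $\tilde M\in\mathcal C(r,\kappa,\omega,\epsilon)$ and $X$ is any $2\epsilon$-feasible matrix with $\tr(X)\leq r$.

\subsection{Cluster Identification}

Algorithm~\ref{alg} selects disjoint balls in order of increasing radius. This is the filtering step used for facility location in~\cite{STA}, and it is close to the procedure of~\cite{Miz}. We ask for balls of weight $\frac34$, where \cite{G13,GL,Miz} use the threshold $\frac r{r+1}$. We run it either with $\Delta=D$, or with $\Delta=D_X$, where
\[
D_X(i,j)=\begin{cases}D(i,j)&\text{if }\|X(:,i)-X(:,j)\|_1\leq\frac38,\\+\infty&\text{otherwise.}\end{cases}
\]
Off-diagonal entries of $X$ have been used before, to detect outliers~\cite{GL} and for clustering under a margin assumption~\cite{PLNG}.

\begin{algorithm}[ht]
\caption{Selection of Disjoint Balls}\label{alg}
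\begin{algorithmic}[1]
\REQUIRE Weights $x$, a symmetric dissimilarity matrix $\Delta$, and the rank $r$.
\ENSURE An index set $\mathcal K$.
\STATE For each $i$, find the least $\rho_i\in[0,\infty]$ such that $\mathcal B_i=\{j\mid\Delta(i,j)\leq\rho_i\}$ has weight at least $\frac34$.
\STATE $\mathcal K=\emptyset$.
\FOR{$i$ in order of increasing $\rho_i$, as long as $|\mathcal K|<r$}
\STATE Add $i$ to $\mathcal K$ if $\mathcal B_i\cap\mathcal B_j=\emptyset$ for all $j\in\mathcal K$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{upper}
Algorithm~\ref{alg} returns $r$ indices with error at most $165\,\epsilon/\kappa$ in each of the following cases:
\[
\text{(i) } \Delta=D \text{ and } \epsilon\leq\frac{\epsilon^*}{600}; \qquad\quad \text{(ii) } \Delta=D_X \text{ and } \epsilon\leq\frac{\kappa}{600r}.
\]
\end{theorem}
\begin{proof}
In both cases $r\eta\leq\frac1{120}$. Let $S_k=\Omega_k(4r\eta)$ and $\rho=16\eta+2\epsilon$. By Lemma~\ref{weights}, the sets $S_k$ are disjoint and $x[S_k]\geq1-\frac1{2r}$. Moreover, $\Omega_k(8\eta)\subseteq S_k$ has weight at least $\frac34$ and lies within distance $\rho$ of $j_k$. We claim that
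\begin{itemize}
\item[($*$)] $\rho_{j_k}\leq\rho$ for all $k$, and no path of at most four steps, each with $\Delta\leq\rho$, joins two different sets $S_k$.
\end{itemize}

In case (i), the first part is clear. Also, $\omega\geq120r\eta$ or $\kappa\geq120\eta$. By Lemma~\ref{weights}(b), different sets $S_k$ are then at distance at least $104\eta-2\epsilon>4\rho$.

In case (ii), let $y_k$ equal $x$ on $\Omega_k(\frac12)$ and zero elsewhere. The $y_k$ have disjoint supports, and $1-4\eta\leq\|y_k\|_1\leq1+4(r-1)\eta$. For $j\in S_k$, Lemma~\ref{weights}(a) and $X(:,j)\leq x$ give
\[
\|X(:,j)-y_k\|_1=\|y_k\|_1+\|X(:,j)\|_1-2\sum_{i\in\Omega_k(1/2)}X(i,j)\leq20r\eta+5\eta\leq\tfrac3{16}.
\]
Thus $D_X=D$ inside each $S_k$, which gives the first part of ($*$). Columns of $X$ from different sets $S_k$ are at distance at least $2-8\eta-\frac38>4\cdot\frac38$, which gives the second part.

Now consider a ball $\mathcal B_i$ with $\rho_i\leq\rho$. The weight outside $\bigcup_kS_k$ is at most $\frac12$, so the ball meets some $S_k$. By ($*$) this $k$ is unique, and we call it the type of the ball. Balls of different types are disjoint, again by ($*$). Two balls of type $k$ intersect, since both avoid $\bigcup_{l\neq k}S_l$, whose complement has weight at most $r-(r-1)(1-\frac1{2r})<\frac32$. The ball $\mathcal B_{j_k}$ has type $k$, so the algorithm selects exactly one ball of each type. The selected ball of type $k$ meets $\mathcal B_{j_k}$, and the error is at most $2\rho+\epsilon\leq165\epsilon/\kappa$.
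\end{proof}

By Theorem~\ref{spare} and Lemma~\ref{floor}, both bounds in case (ii) are optimal, up to constants, among rules that read $(X,D)$ for \eqref{lp1} or \eqref{lp3}.

\subsection{Removing the Condition on the Noise}

The next rule uses exhaustive search. Its purpose is to show that the error in Theorem~\ref{ghost} has the right order.

\begin{theorem}\label{any}
For all values of the parameters, $\delta^*\leq\min(2+\epsilon,\,85r\epsilon/\kappa)$.
\end{theorem}
\begin{proof}
Every list has error at most $2+\epsilon$, which settles the case $4r\eta>\frac12$. Assume that $4r\eta\leq\frac12$. Call a set $\mathcal K$ of $r$ indices \emph{$\rho$-consistent} if, for each $S\subseteq\mathcal K$, the indices within distance $\rho$ of $S$ have total weight at least $(1-\frac1{2r})|S|$. The rule returns a set that is consistent for the least possible $\rho$. By Lemma~\ref{weights} with $s=4r\eta$, the anchors are $\rho$-consistent for $\rho=8r\eta+2\epsilon$. Hence so is the returned set $\mathcal K$.

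Suppose that $\mathcal K$ cannot be matched to the anchors within distance $2\rho$. By Hall's theorem, there are $S\subseteq\mathcal K$ and a set $S'$ of anchors, more than $2\rho$ apart, with $|S|+|S'|\geq r+1$. Their $\rho$-neighborhoods are disjoint and have total weight at least $(r+1)(1-\frac1{2r})>r$, a contradiction. So the error is at most $2\rho+\epsilon\leq85r\epsilon/\kappa$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{main}}]
The first case follows from Theorem~\ref{upper}(i) and Lemma~\ref{floor}. In the second case, Theorem~\ref{any} gives the upper bound, and Lemma~\ref{floor} gives the lower bound if $r<226$. Let $r\geq226$.

For \eqref{lp1} and \eqref{lp3}, Theorem~\ref{spare} applies if $\epsilon\geq32\kappa/r$. Otherwise $\epsilon^*=\max(\kappa^2,\kappa\omega/r)$ and $\Gamma\geq\frac7{32}\frac{r\epsilon}{\kappa}$. Then $\epsilon\geq16\kappa^2$ and $\omega\leq\frac{r\epsilon}{1200\kappa}\leq\frac{\Gamma}{256}$, so Theorem~\ref{ghost} applies.

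For \eqref{lp2}, the assumption $\kappa\leq\frac1r$ gives $\epsilon^*=\max(\kappa^2,\kappa\omega/r)$. Then $\omega\leq\min(\frac{r\epsilon}{1200\kappa},\frac1{40})\leq\frac{\Gamma}{256}$, and Theorem~\ref{ghost} applies again.
\end{proof}

\subsection{Comparison with the Algorithm of Arora et al.}

The algorithm of~\cite{AGKM}, which takes the conditioning as an input, has error $\mathcal O(\epsilon/\kappa)$ for noise up to order $\kappa^2$. Gillis~\cite{G13} observed that this tolerance does not dominate his tolerance $\kappa\omega/r$. Theorem~\ref{main} shows that Hottopixx attains the same error up to the larger of these two tolerances, capped at $\kappa/r$, and that beyond this point the factor $r$ is unavoidable. In particular, when $\kappa\gg1/r$, the algorithm of~\cite{AGKM} tolerates more noise than Hottopixx with any rule that reads $(X,D)$.

\section{Conclusion and Further Work}

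We have determined, up to constants, the best error that can be obtained from the weights of Hottopixx and the pairwise distances, and the noise level at which it jumps. The constants have not been optimized. Apart from Lemma~\ref{floor}, the lower bounds do not apply to procedures that return to the entries of $\tilde M$, such as the centroid choice of~\cite{Miz24}.

Two questions remain. For \eqref{lp2}, we have not determined $\delta^*$ in the range $\kappa/r\ll\epsilon\ll\kappa^2$, because Theorem~\ref{spare} relies on the trace constraint. For \eqref{lp1}, we have not determined whether a random vector $p$ changes the threshold.

\appendix

\section{Proof of Lemma~\ref{force}}\label{app}

We write $a(\chi)$ and $b(\xi)$ for the coordinates in the directions $\chi$ and $\xi$. By Lemma~\ref{embed}, the following are test functions of $\Phi(s,a,b)$:
\begin{align*}
&b(\xi)+\ell^Ta-\sigma s &&\text{for } \|\ell\|_1\leq\tfrac14 \text{ and } 0\leq\sigma\leq\tfrac18,\\
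&\tfrac12\big(\pm a(\chi)-\sigma s\big) &&\text{for } 0\leq\sigma\leq\tfrac14 .
\end{align*}
Each test function used below involves the directions of a single gadget. It is therefore nonpositive at all points outside that gadget, including $u_0$.

\paragraph{Elementary relations.} For the pyramid, \eqref{pyr} gives
\[
\tfrac1{2q}\leq\theta<\tfrac{\theta}{1-\gamma}<\tfrac1q,\qquad \tau\leq\tfrac1{72},\qquad \lambda\leq\tfrac1{16(q-1)},\qquad \lambda\leq h_0\leq h_1 .
\]
We also have
\begin{equation}\label{id}
q\theta+\gamma\big(1+(q-2)\theta\big)=1,\qquad h_1=(1-\gamma)h_0+\tau,\qquad (1-q\theta)h_1=\tau .
\end{equation}
The first two identities follow from the definitions. The first implies $(1+\gamma)(1+(q-2)\theta)=2(1-\theta)$, which gives the third. The second and $h_0\leq h_1$ give $\gamma h_0\leq\tau$.

For a triangle, \eqref{tri} gives $g\leq\frac1{64}$, $4g\leq t<t'\leq0.07$, and $\theta t'\leq\frac g8+\frac g{96}\leq0.14g$. Furthermore,
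\[
h'-h=\mu'g/3-(\mu-\mu')(1+t),\qquad 0.98\kappa\leq\mu'\leq\kappa,\qquad \mu-\mu'=\tfrac{\tau\theta}{1-\theta}\leq\tfrac{\tau}{31}.
\]
Since $h\geq\kappa(1-g)(1+4g)$ and $h'\leq\kappa(1+t')$, we obtain
\begin{equation}\label{est}
\kappa<h<h'\leq1.07\kappa,\qquad \tfrac\tau4\leq h'-h\leq\tfrac\tau3,\qquad \theta(h'-\kappa)\leq0.14\tau .
\end{equation}
Let $\zeta=x^*(w')$. Then
\[
R=1-\zeta-\theta=\frac{\tau-\theta(h'-\kappa)}{h'}\in[0.8g,\,g].
\]
As $R>0$ and $q\theta<1$, we have $e^Tx^*\leq r_0$.

\paragraph{Separability.} Each column that is not an anchor is a convex combination of the anchors of one gadget, plus $\sigma\xi$ with $0\leq\sigma\leq\tau$.
\begin{itemize}
\item By \eqref{id}, $v_k=(1-\gamma)v_0+\gamma y_k^++\tau\xi$.
\item The point $u$ is $\tau$ above the segment $[z^-,w]$, and $u_0=\frac12(z^++z^-)$.
\item The point $w'$ is above the segment $[w,z^+]$ by $h'-h+\frac{hg}{3(1-t)}$, which is in $[0,\tau]$ by \eqref{est}.
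\end{itemize}
Define $W$ by raising the anchors of each gadget by $\frac\tau2\xi$. All points, raised or not, satisfy $\|a\|_1+4\|b\|_1\leq\frac74$, so they are nonnegative columns. The noise is $-\frac\tau2\xi$ on the anchors and $(\sigma-\frac\tau2)\xi$ on the other columns. Its norm is at most $\tau/2$, by \eqref{vert}.

At a raised apex, the test function $b(\xi)-\frac\tau2s$ equals the height $h$ or $h_0$. At a raised base point, $\frac12(\pm a(\chi)-\frac14s)$ equals $\frac38$ for the appropriate sign and direction. Each of these functions is nonpositive on the other columns of $W$, hence on their cone. This proves (a).

\paragraph{Feasibility of $x^*$.} We reconstruct each column $j$ by a convex combination that uses $j$ with coefficient $x^*(j)$, and every other column $i$ with coefficient at most $x^*(i)$. Base points other than $j$ always receive at most $\frac12$, which is less than their weight.
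\begin{itemize}
\item For $v_k$ with $k\geq1$, use $\theta\sum_{l\geq1}v_l+\gamma(1-\theta)y_k^++\gamma\theta\sum_{l\neq k}y_l^-$. By \eqref{id}, the coefficients sum to one and the residual is $\tau\xi$.
\item For $v_0$, use $\theta\sum_{l\geq1}v_l+\gamma\theta\sum_ly_l^-+\gamma(1-2\theta)o$. The residual is $\gamma h_0\xi$.
\item For a base point of the pyramid, put the remaining coefficient $2\tau$ on $o$, written as the average of four other base points. For $z^-$, put $2\tau\leq\theta$ on $u$. For $z^+$, put $\frac{2\tau}{1-t'}\leq\zeta$ on $w'$. In each case the residual has norm $\tau$, by \eqref{dom}.
\item For $u$, use $\theta u+\frac{1-\theta}{1+t'}(w'+t'z^-)$. The residual is $(1-\theta)(\kappa-\mu')\xi=\tau\xi$. The coefficient of $w'$ is at most $\zeta$ because $R\leq g\leq\frac{(1-\theta)t'}{1+t'}$.
\item For $w'$ and $w$, use $\zeta w'+\theta u$, and split the remaining coefficient $R$ between $z^+$ and $z^-$ so as to cancel the horizontal residual. For $w'$, that residual is $(R+\theta)t'\in[0,0.21g]$. For $w$, it is $(R+\theta)t'-\frac g3$. Both are at most $R$ in absolute value, so the split exists. The vertical residuals are $\tau$ and $\tau-(h'-h)$.
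\item For $u_0$, use $\frac12(z^++z^-)$.
\end{itemize}

\paragraph{Minimality of $x^*$.} Let $x$ be $\tau$-feasible, and let $c$ be positive and ordered. We split $c^Tx$ into groups of terms and show that $x^*$ is the unique minimizer for each group. This is clear for the term of $u_0$.

For a base point $j$, apply (F1) with $\frac12(\pm a(\chi)-\sigma s)$, where $\sigma=t'$ for $z^+$ and $\sigma=0$ otherwise. This function is positive only at $j$, and it gives $x(j)\geq x^*(j)$.

For the top of the pyramid, apply (F1) to $v_k$ with
\[
f=b(\xi)+2\lambda\Big(a(\psi_k)-\sum_{l\geq1,\,l\neq k}a(\psi_l)\Big)-\lambda s .
\]
This is a test function since $2q\lambda\leq\frac3{16}$. It equals $2\gamma\lambda$ at $v_k$ and $2\gamma\lambda\frac{\theta}{1-\gamma}$ at $v_0$, and it is nonpositive at every other column. As $2\gamma\lambda-\tau=2\gamma\lambda\theta$, we get
\[
x(v_k)+\frac{\theta}{1-\gamma}\,x(v_0)\geq\theta .
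\]
Since $c(v_0)\geq c(v_k)$ and $\frac{\theta}{1-\gamma}<\frac1q$,
\[
\sum_{k=0}^qc(v_k)x(v_k)\geq\sum_{k=1}^qc(v_k)\Big(x(v_k)+\frac{x(v_0)}q\Big)\geq\theta\sum_{k=1}^qc(v_k).
\]
Equality requires $x(v_0)=0$ and $x(v_k)=\theta$ for all $k\geq1$.

For the top of a triangle, consider $f=b(\xi)-\mu'(a(\chi)+s)$. It equals $\frac{\tau}{1-\theta}$ at $u$ and $\frac{\tau\theta(1+t)}{1-\theta}$ at $w$, and it is nonpositive at every other column. Applying (F1) to $u$ with $f$, and to $w'$ with $b(\xi)$, gives
\begin{align}
x(u)+\theta(1+t)x(w)&\geq\theta, \label{i1}\\
h'x(w')+\kappa x(u)+hx(w)&\geq h'-\tau . \label{i2}
\end{align}
Adding $h'-\kappa$ times \eqref{i1} to \eqref{i2} yields
\[
h'\big(x(w')+x(u)\big)+\big(h+\theta(h'-\kappa)(1+t)\big)x(w)\geq h'(\zeta+\theta).
\]
By \eqref{est}, the coefficient of $x(w)$ is at most $h+0.15\tau<h'$. Hence $x(w')+x(u)+x(w)\geq\zeta+\theta$. Equality requires that $x(w)=0$ and that \eqref{i1} and \eqref{i2} are tight, that is, $x=x^*$ on these three columns. Their cost can be written as
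\[
c(w')\big(x(w')+x(u)+x(w)\big)+\big(c(u)-c(w')\big)\big(x(u)+x(w)\big)+\big(c(w)-c(u)\big)x(w).
\]
The vector $x^*$ uniquely minimizes the first term. It also minimizes the second term, by \eqref{i1}, and the third. This proves (b). \qed

\end{document}
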